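\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\def\A{{\cal A}}
\def\B{{\cal B}}
\def\J{{\cal J}}
\def\M{{\cal M}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}

\begin{document}

\title{From an Alarm to an Anomalous Bus in Polylogarithmically Many Measurements: \\ Bisection on Bounded-Degree DC Power Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One abnormal phase angle shows that something is wrong in a power grid, but not where. This paper bounds the number of further measurements needed to find out. Consider the DC model of an $N$-bus grid of bounded degree with known nominal reactances, in which ordinary load fluctuations stay within known tolerances and the dynamic range is polynomial in $N$. Suppose that one angle deviates by more than those fluctuations can explain, by a fixed relative margin. We give a randomized polynomial-time rule that reads $(\log N)^{O(1)}$ adaptively chosen angles from the same snapshot and, with high probability, returns an anomalous bus. The bound holds for every topology and does not depend on the number, locations or signs of the simultaneous anomalies. In contrast, pre-specified selection needs $\Omega(N)$ measurements in the worst case. Repeating the rule finds all $k$ anomalous buses with $k(\log N)^{O(1)}$ measurements beyond the monitored buses, provided that no nonempty subset of the anomalies is masked at all of those buses. The method is a bisection on the duration of a random walk. The exponent of the logarithm is large, so the result concerns scaling and not grids of present size.
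\end{abstract}

\section{Introduction}
\label{sec:intro}

A change in one transmission line shifts the phase angles throughout a grid. This makes it possible to notice the event from far away, but it also makes the event hard to place, especially when several lines are affected and their effects overlap. Reading every bus settles the matter, since the power balance can then be checked bus by bus. The basic question is how much of this reading can be avoided.

One line of work fixes the measured buses in advance. It compares the readings with the signatures of candidate outages~\cite{Tate}, applies change detection~\cite{Chen}, or treats multiple outages as a sparse recovery problem~\cite{Zhu}. Enumerating signatures takes time exponential in the number of outages. The usual guarantees for efficient sparse recovery need a well-conditioned design, whereas nearby lines can have almost parallel signatures. For a related passive regression problem, preconditioning repairs this on graphs of small treewidth and can provably fail on graphs of large treewidth~\cite{Kelner}. Bounds for identifying faulty resistors in a different measurement model appear in~\cite{Basu}.

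A second line of work chooses the buses sequentially. Heydari and Tajer~\cite{HT} posed the problem of localizing line anomalies with the fewest adaptively selected angles. Their rule explores around the largest deviations seen so far and decodes by orthogonal matching pursuit. Their optimality analysis, continued in~\cite{HTP}, concerns two hypotheses, and the rule for multiple outages is assessed by simulation. General active testing methods~\cite{Chernoff,Naghshvar,Nowak} work with the list of all hypotheses, which has size $N^{\Theta(k)}$ for a small number $k$ of anomalies even if their magnitudes are known. Binary search extends to all graphs when a query reveals a shortest path to the target~\cite{EKS}, but an angle carries no such information. Searching for an extremum of the deviation is natural in view of the maximum principle. For general functions, however, this takes $N^{\Omega(1)}$ queries already on lattices~\cite{Aaronson}.

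This paper shows that, once an anomaly has been noticed, neither the topology nor the number of anomalies is an obstacle. We work in the DC model with known nominal reactances, and start from one reading that exceeds the largest effect of ordinary fluctuations by a fixed relative margin. For bounded degree and polynomial dynamic range, Theorem~\ref{thm:main} traces this reading to an anomalous bus with $(\log N)^{O(1)}$ measurements, in polynomial time. It assumes no sparsity, incoherence, planarity or expansion. To our knowledge, no bound of the form $N^{o(1)}$ was previously published in this generality, even with unlimited computation. Theorem~\ref{thm:all} uses the rule to remove anomalies one at a time, until the remaining ones are masked at the monitored buses.

Several ingredients have earlier sources. Bisection on time is the standard way to find a false step in a deterministic computation~\cite{CRR}. Local low-dimensional approximation of harmonic functions underlies fast elliptic solvers in Euclidean domains~\cite{BH}, and entropy is used to bound the dimension of spaces of harmonic functions in~\cite{BDKY}. Our sampling step is a form of threshold sampling~\cite{DLT}, our weight update is modeled on the functional representation of~\cite{LiElGamal}, and our fits use optimal designs~\cite{KW,LSW}. The new elements are an entropy budget that is conserved across all scales on an arbitrary graph, and a labeling of the approximation errors that turns a poorly predicted reading into progress.

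Section~\ref{sec:pre} gives the model and Section~\ref{sec:problem} states the problem. Section~\ref{sec:rules} presents the selection and stopping rules. Section~\ref{sec:case} treats line anomalies, lower bounds and limitations. The proofs of the theorems are in the appendices.

\section{Preliminaries}
\label{sec:pre}

Vectors are regarded as functions on $\B=\{1,\dots,N\}$. Absolute values and inequalities are entrywise, $\one_y$ is the indicator of $y$, and logarithms are natural unless a base is shown. Running time counts operations on real numbers.

\subsection{Background on Least-Squares Designs}

Apart from standard concentration inequalities, we use one external result.

\begin{lemma}[\cite{KW}; {\cite[Section 4]{LSW}}]\label{lem:design}
Let $E\subseteq\mathbb R^N$ be a subspace of dimension at most $d$, and let $m$ be a positive vector. One can compute in polynomial time a set $Z\subseteq\B$ of size $O(d^2)$ and a linear map $\J:\mathbb R^N\to E$ such that $\J g=g$ for $g\in E$ and, for every $g$,
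\begin{equation}\label{eq:design}
|\J g|\le \sqrt{2d}\; m\,\max_{z\in Z}\frac{|g(z)|}{m(z)}\ .
\end{equation}
In particular, $\J g$ depends only on the values of $g$ on $Z$.
\end{lemma}

\noindent The cited statement is for $m\equiv1$, with $\J$ the weighted least-squares fit on a near-optimal design. The general case follows on dividing by $m$. If $E=\{0\}$, we take $Z=\emptyset$ and $\J=0$.

\subsection{Model of Bus Measurements}

The grid is a connected graph of maximum degree $\Delta$, consisting of the buses in $\B$ and a reference bus with angle zero. Line $(i,j)$ has known nominal reactance $x_{ij}>0$. Let $H$ be the Laplacian with weights $1/x_{ij}$, with the reference row and column removed, and let $D$ be its diagonal. Then
\begin{equation}
P=I-D^{-1}H
\end{equation}
is the transition matrix of the random walk on the grid, killed at the reference bus. It is nonnegative, its row sums are at most one, and $(I-P)^{-1}=\sum_{i\ge0}P^i$. The neighbors of $v$ are the buses $z$ with $P(v,z)>0$.

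Let $\bar\theta$ be the known nominal angles and $\theta$ the present angles. Reading bus $v$ reveals $u(v)$, where $u=\theta-\bar\theta$. All readings come from one snapshot.

\subsection{Anomalies and Ordinary Fluctuations}

As in~\cite{Zhu,HT}, the DC equations give
\begin{equation}\label{eq:model}
Hu=a+n\ ,
\end{equation}
where $n$ collects the ordinary fluctuations of the injections and $a$ collects the anomalies. If the reactance of line $(i,j)$ changes to $x'_{ij}$, with $x'_{ij}=\infty$ for an outage, the line contributes to $a$ the term
\begin{equation}\label{eq:line}
\zeta_{ij}(\one_i-\one_j)\ ,\qquad \zeta_{ij}=\Big(\frac1{x_{ij}}-\frac1{x'_{ij}}\Big)(\theta_i-\theta_j)\ .
\end{equation}
An abnormal injection at bus $i$ contributes a multiple of $\one_i$. The set of \emph{anomalous buses} is $\A=\{i:a(i)\neq0\}$, and it may have any size.

We assume that $|n|\le\bar n$ for a known vector of positive tolerances $\bar n$. Bounded meter errors can be absorbed into $n$. Centered Gaussian fluctuations with standard deviations $\varsigma_i>0$ and any correlations satisfy the assumption with probability at least $1-\beta$ if $\bar n(i)=\varsigma_i\sqrt{2\log(2N/\beta)}$. We put
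\begin{equation}\label{eq:defs}
s=(I-P)u\ ,\qquad \sigma=D^{-1}\bar n\ ,\qquad w=(I-P)^{-1}\sigma=H^{-1}\bar n\ .
\end{equation}
Thus $w(v)$ is the largest deviation that ordinary fluctuations can cause at bus $v$.

\section{Localization from an Alarm}
\label{sec:problem}

Fix a margin $\eps\in(0,1]$ and an error probability $\beta\in(0,1/2]$.

\begin{definition}[Alarm and violation]
Bus $v$ raises an \emph{alarm} if $|u(v)|\ge(1+\eps)w(v)$. It is \emph{violated} if $|s(v)|>\sigma(v)$.
\end{definition}

\noindent By~\eqref{eq:model}, a violated bus is anomalous. A violation is certified by reading the bus and its neighbors. An alarm implies that some bus is violated, because $|s|\le\sigma$ implies $|u|\le w$. The alarm level cannot be lowered to $w$, since $u=w$ has no violated bus.

\begin{definition}[Dynamic range]
A number $R\ge2$ bounds the \emph{dynamic range} if $\|u\|_\infty$ and $\|w\|_\infty$ are both at most $R\min_v\sigma(v)$.
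\end{definition}

\noindent If the angles are polynomially bounded, and the reactances and tolerances lie between $N^{-O(1)}$ and $N^{O(1)}$, then $R=N^{O(1)}$. The problem is the following. Given $P$, $\sigma$, $R$ and a bus $v_0$ that raises an alarm, find a violated bus with probability at least $1-\beta$, using as few readings as possible. The guarantee must hold for every $u$, and the probability refers only to the random choices of the rule.

\section{Selection and Decision Rules}
\label{sec:rules}

\subsection{Bus Selection Rule}

\subsubsection{Analysis}

The main result does not use the symmetry of $H$, so we state it for any absorbing Markov chain.

\begin{theorem}\label{thm:main}
Let $P$ be a nonnegative $N\times N$ matrix with row sums at most one, at most $\Delta$ nonzero entries per row, and $I-P$ invertible. Let $\sigma>0$, $w=(I-P)^{-1}\sigma$ and $s=(I-P)u$. Suppose that $R$ bounds the dynamic range and that $v_0$ raises an alarm. Then Algorithm~1 returns a violated bus with probability at least $1-\beta$, and otherwise reports failure. It makes
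\begin{equation}\label{eq:cost}
O\Big(\Delta\log R+\big(\eps^{-1}\log(NR/\beta)\big)^{c}\Big)
\end{equation}
readings, where $c$ is an absolute constant, and runs in time polynomial in $N$, $1/\eps$ and $\log(R/\beta)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The starting point is the identity
\begin{equation}
u(v)-(P^tu)(v)=\sum_{i<t}(P^is)(v)\ .
\end{equation}
This is the mismatch collected by a walk of $t$ steps from $v$. It equals the mismatch of the first $t/2$ steps plus the average, over the midpoint $y$ of the walk, of the mismatch of $t/2$ steps from $y$. If the total exceeds what the tolerances allow, then so does one of these parts, and logarithmically many halvings lead to a violated bus.

There are two obstacles. First, the mismatch shrinks as the walk is shortened, and estimating $P^tu$ to that accuracy by plain sampling can take polynomially many readings. We therefore subtract a fit from a space of polylogarithmic dimension and sample only the remainder. An entropy budget shows that, on average, the remainder shrinks as fast as the mismatch. Second, an average can be carried by rare buses that sampling misses. We therefore clip the readings to a band around the fit. A reading outside the band points to a short list of longer walks, one of which has an unusually large mismatch. The search then moves to that walk and doubles its threshold, which can happen only $O(\log R)$ times.

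\subsubsection{Implementation}

Rescale so that $\min_v\sigma(v)=1$. For a sufficiently large absolute constant $c_0$, set
\begin{equation}
\Lambda=\Big\lceil \frac{c_0}{\eps}\log\frac{NR}{\eps\beta}\Big\rceil,\qquad \gamma=\frac1\Lambda,\qquad K=\Lambda^{30},\qquad d=\Lambda^{33},\qquad W=\Lambda^{19}.
\end{equation}
Let $T=2^J$ be the least power of two with $T\ge R\Lambda$.

\paragraph{Cells.} A \emph{cell} $C$ has an origin $v_C\in\B$, a length $t_C$ that is a power of two, and a finite list of \emph{atoms}. An atom $\alpha$ consists of a function $\lambda_\alpha\ge0$ on $\B$, a weight $q_\alpha\in[\frac1{3N},1]$, and possibly a label. It is \emph{heavy} if $q_\alpha\ge1/e$ and \emph{light} otherwise. Heavy atoms will be fitted, and light atoms will be treated as noise. Write $\mu_C(g)=(P^{t_C}g)(v_C)$, and define the envelope and the budget of $C$ by
\begin{equation}\label{eq:budget}
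m_C=1+\sum_{\alpha\ \rm light}\lambda_\alpha\ ,\qquad
\Phi_C=\sum_{i<t_C}(P^i\sigma)(v_C)+\sum_{\alpha\ \rm light}\mu_C(\lambda_\alpha)\log\frac1{q_\alpha}\ .
\end{equation}
The \emph{root} has origin $v_0$, length $T$, and one unlabeled atom $R\one_z$ of weight $\frac1{3N}$ for each bus $z$.

A cell $C$ with $t_C\ge2$ has children of length $t_C/2$. When $C$ is being split, we write $g^+=P^{t_C/2}g$. For its light atoms put
\begin{equation}
b(y)=\sum_{\alpha\ \rm light}\lambda_\alpha^+(y)\ ,\qquad p_\alpha(y)=\frac{\lambda^+_\alpha(y)}{b(y)}\ ,\qquad \pi_\alpha(y)=\min\{1,Kp_\alpha(y)\}\ ,
\end{equation}
with $0/0=0$ here and below.

For each bus $y$, the \emph{far child} $C_y$ represents the second half of the walk. It has origin $y$ and the same atoms as $C$, except that the weight of each light atom is raised to
\begin{equation}\label{eq:far}
q_\alpha(y)=\max\big\{q_\alpha,\ \min\{1,\Lambda^2Kp_\alpha(y)\}\big\}\ .
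\end{equation}
We set $\Psi_C(y)=\Phi_{C_y}+\gamma\, m_C^+(y)$.

The \emph{near child} $C'$ represents the first half of the walk and has origin $v_C$. Each heavy atom of $C$ passes to $C'$ with function $\lambda'_\alpha=\lambda^+_\alpha$ and unchanged weight. Each light atom draws an independent $U_\alpha$, uniform on $(0,1)$, and passes to $C'$ with function and weight
\begin{equation}\label{eq:near}
\lambda'_\alpha(y)=\frac{\lambda^+_\alpha(y)}{\pi_\alpha(y)}\,\one\{U_\alpha\le\pi_\alpha(y)\}\ ,\qquad
q'_\alpha=\min\Big\{1,\ q_\alpha\max\Big\{1,\frac1{\Lambda^2U_\alpha}\Big\}\Big\}\ .
\end{equation}
Labels are inherited. In addition, for each bus $y$, the near child receives a \emph{new atom} with function $\gamma^2\Psi_C(y)\one_y$, weight $\frac1{3N}$ and label $(C,y)$.

\paragraph{Fits and scores.} When the algorithm uses a cell $C$, it applies Lemma~\ref{lem:design} to the span of the heavy atoms with $m=m_C$. It reads the resulting design set $Z_C$ and forms the fit $h_C=\J_Cu$. For a \emph{level} $\rho\ge1$, let $f_C^\rho$ be $u$ clipped entrywise to the interval $[h_C-W\rho\, m_C,\ h_C+W\rho\, m_C]$. One value of $f^\rho_C$ costs one reading. For $t_C\ge2$, the \emph{score} of the pair $(C,y)$ is
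\begin{equation}\label{eq:score}
S_\rho(C,y)=\frac{|u(y)-(f_C^\rho)^+(y)|}{\Psi_C(y)}\ .
\end{equation}

\paragraph{Subroutines.} The following routines refer to the current level $\rho$. Sampling from a measure means sampling independently from its normalization, and it is skipped if the measure is zero.
\begin{itemize}
\item \textsc{Test}$(C,y)$ samples $2\Lambda^{43}$ buses $z$ from the measure $P^{t_C/2}(y,z)\,m_C(z)$. It estimates $(f_C^\rho)^+(y)$ by $h_C^+(y)$ plus $m_C^+(y)$ times the sample mean of $(f_C^\rho-h_C)/m_C$. It reads $y$ and forms the corresponding estimate $\hat S(C,y)$ of~\eqref{eq:score}. If $\hat S(C,y)\ge(1-\gamma)\rho$, it \emph{interrupts} the algorithm with the pair $(C,y)$.
\item \textsc{Audit}$(C,z)$ tests the label of every labeled atom of $C$ that is nonzero at $z$.
\item \textsc{Certify}$(C)$ runs \textsc{Audit}$(\tilde C,z)$ for all $z\in Z_{\tilde C}$, where $\tilde C$ ranges over $C$ and its ancestors.
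\item \textsc{Screen}$(C,\nu)$ samples $\Lambda^{23}$ buses $z$ from $\nu$ and runs \textsc{Audit}$(C,z)$ for each.
\item \textsc{Enter}$(C,y)$ runs \textsc{Certify}$(C_y)$, and then \textsc{Screen}$(C,\nu)$ with $\nu(z)=P^{t_C/2}(y,z)\,m_C(z)$.
\end{itemize}

\begin{center}
\small
Algorithm 1: Tracing an alarm\\[2pt]
\begin{tabular}{rl}
\hline\hline
1 & \textbf{Set} $\rho\leftarrow2$, $C\leftarrow$ root, $r\leftarrow1+\eps/2$\\
2 & \textbf{While} $t_C\ge2$ \textbf{do}\\
3 & \quad Generate a near child $C'$ with fresh randomness, and run \textsc{Certify}$(C')$\\
4 & \quad Run \textsc{Screen}$(C',\nu)$ with $\nu(y)=P^{t_C/2}(v_C,y)\,\Psi_C(y)$\\
5 & \quad \textbf{If} some $y$ sampled in line 4 received an estimate $\hat S(C,y)\ge r-6\gamma\rho$\\
6 & \qquad \textbf{then} run \textsc{Enter}$(C,y)$ and set $C\leftarrow C_y$, \textbf{else} set $C\leftarrow C'$\\
7 & \quad $r\leftarrow r-8\gamma\rho$\\
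8 & \textbf{End while}\\
9 & Read $v_C$ and its neighbors. \textbf{If} $v_C$ is violated, \textbf{return} $v_C$\\
10 & Run \textsc{Audit}$(C,z)$ for one neighbor $z$ of $v_C$ with $f_C^\rho(z)\ne u(z)$\\
\hline
 & \textbf{On an interrupt} with a pair $(\tilde C,y)$, at any point including line 11:\\
11 & \quad Set $\rho\leftarrow2\rho$ and run \textsc{Enter}$(\tilde C,y)$\\
12 & \quad Set $C\leftarrow\tilde C_y$ and $r\leftarrow2\rho/5$, and \textbf{go to} line 2\\
\hline\hline
\end{tabular}
\end{center}

\noindent Line 4 tests $(C,y)$ for every sampled $y$, because the new atom with that label is nonzero at $y$. The algorithm reports failure if $\rho$ exceeds $6R$, if line 10 produces no interrupt, or if it meets an \emph{oversized} cell. A cell is oversized if it has more than $d$ heavy atoms, or more than $2d$ atoms that are nonzero at one bus.

\subsection{Stopping Time and Decision Rule}

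Once a violated bus $v$ is found, its mismatch $s(v)$ is known, and its effect can be subtracted from all readings. For a set $\hat\A$ of buses found so far, define the residual
\begin{equation}\label{eq:res}
u_{\hat\A}=u-\sum_{v\in\hat\A}s(v)\,(I-P)^{-1}\one_v\ .
\end{equation}
One value of the residual costs one reading. Algorithm~2 starts from a set $\M$ of monitored buses and stops when none of them raises an alarm.

\begin{center}
\small
Algorithm 2: Successive localization\\[2pt]
\begin{tabular}{rl}
\hline\hline
1 & Read the buses in $\M$ and \textbf{set} $\hat\A\leftarrow\emptyset$\\
2 & \textbf{While} some $v\in\M$ has $|u_{\hat\A}(v)|\ge(1+\eps)w(v)$ \textbf{do}\\
3 & \quad Run Algorithm 1 on $u_{\hat\A}$ from $v$, with range $2R^2$ and error probability $\beta/(2N)$\\
4 & \quad \textbf{If} it fails, report failure and stop, \textbf{else} add its output to $\hat\A$\\
5 & \textbf{End while} and \textbf{return} $\hat\A$\\
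\hline\hline
\end{tabular}
\end{center}

Anomalies can be too weak to notice, or can cancel each other. For example, $a=H\one_v$ changes no angle except that of $v$. We say that a set ${\cal S}\subseteq\A$ is \emph{masked at} $v$ if
\begin{equation}\label{eq:mask}
\Big|\sum_{i\in{\cal S}}H^{-1}(v,i)\,a(i)\Big|<(2+\eps)\,w(v)\ .
\end{equation}

\begin{theorem}\label{thm:all}
Consider the model~\eqref{eq:model} with $|n|\le\bar n$ and dynamic range at most $R$. Let $k=|\A|$, which need not be known. There is a number $\tau$ of order~\eqref{eq:cost} for which the following hold.
\begin{enumerate}
\item[(a)] Algorithm~2 runs in polynomial time and makes at most $|\M|+k\tau$ readings. With probability at least $1-\beta$, it returns a set $\hat\A\subseteq\A$ such that $\A\setminus\hat\A$ is masked at every bus of $\M$. On this event $\hat\A=\A$, unless some nonempty subset of $\A$ is masked at every bus of $\M$.
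\item[(b)] Let $\delta\in(0,1)$. Suppose that before each evaluation of line 2, the set $\M$ is replaced by $M=\lceil\delta^{-1}\log(4N/\beta)\rceil$ independent uniformly random buses. Then at most $(k+1)M+k\tau$ readings are made. With probability at least $1-\beta$, the output satisfies $\hat\A\subseteq\A$, and $\A\setminus\hat\A$ is masked at all but $\delta N$ buses of the grid.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:all}.
\end{proof}

\noindent Since $H^{-1}\ge0$, anomalies of one sign, such as losses of generation, cannot cancel. For them, part (a) gives exact recovery whenever each anomaly on its own is unmasked at some monitored bus.

\section{Case Study: Line Anomalies}
\label{sec:case}

\subsection{Gains of Adaptive Bus Selection}

Two elementary examples show what any rule must spend.

\begin{theorem}\label{thm:lower}
Consider randomized rules that, given an alarm, name a violated bus with probability at least $1/2$.
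\begin{enumerate}
\item[(a)] On a path with one anomalous line and $R=4N^2$, a rule that reads $\ell$ buses at a time for $t$ steps needs $(\ell+1)^t\ge(N-1)/4$.
\item[(b)] For each $\Delta\ge2$, there is a grid of maximum degree $\Delta$, with $R=O(\Delta^2)$, on which at least $\Delta/2-1$ readings are needed.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\noindent Thus pre-specified selection ($t=1$) needs $\Omega(N)$ readings, and adaptive selection ($\ell=1$) needs $\Omega(\log N)$. For bounded degree, fixed $\eps$ and $\beta$, and polynomial dynamic range, the worst-case adaptive cost is therefore $(\log N)^{\Theta(1)}$. Up to the exponent of the logarithm, a meshed grid with any number of anomalies is no harder than a path with one.

\subsection{Several Lines and One Monitored Bus}

When the fluctuations are small enough, masking is exceptional even if only one bus is monitored.

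\begin{corollary}\label{cor}
Suppose that the anomalies consist of $\eta$ lines, none incident to the reference bus, whose strengths $\zeta_{ij}$ in~\eqref{eq:line} are independent with densities at most $\phi$. Put $g=H^{-1}(v_0,\cdot)$, and suppose that $g(i)$, $g(j)$ and $|g(i)-g(j)|$ are at least $\kappa>0$ for each of these lines. Assume that $|n|\le\bar n$ and that $R$ bounds the dynamic range almost surely. Then Algorithm~2 with $\M=\{v_0\}$ makes at most $1+2\eta\tau$ readings, and returns exactly the end points of these lines with probability at least
\[
1-\beta-6\cdot4^{\eta}\,\phi\, w(v_0)/\kappa\ .
\]
\end{corollary}
\begin{proof}
Almost surely, $\A$ is the set of end points. For a nonempty subset of them, the sum in~\eqref{eq:mask} is a linear form in the strengths with a coefficient of magnitude at least $\kappa$. It falls in the masking interval, of length at most $6w(v_0)$, with probability at most $6\phi w(v_0)/\kappa$. Take a union bound over at most $4^\eta$ subsets and apply Theorem~\ref{thm:all}(a).
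\end{proof}

\subsection{Scope and Complexity}

The results have four limitations. First, the exponent $c$ given by the proof exceeds $100$. We have not tried to optimize it, and the rule as stated saves nothing on grids of present size. Second, the output is a bus. A line anomaly is thereby narrowed to the lines at that bus, but is not always determined by angles alone. Third, errors in the nominal reactances and departures from the DC model must fit within the tolerances.

Fourth, the alarm level $w$ adds up the tolerances of all buses, so for a few anomalies the results describe a low-noise regime. Some restriction of this kind is unavoidable if the total number of readings is to be polylogarithmic, by an argument of the type used in~\cite{ACD}. Let $n$ be standard Gaussian and let $a=\zeta\one_i$ with $i$ uniform. Then $L$ adaptive readings reveal $Hu$ along at most $L$ orthonormal directions. The Kullback--Leibler divergence of the anomaly-free law from the anomalous one, averaged over $i$, is therefore at most $\zeta^2L/(2N)$. Even detection then requires $|\zeta|=\Omega(\sqrt{N/L})$.

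\section{Conclusion}

In the DC model with known reactances, bounded degree and polynomial dynamic range, a reading that ordinary fluctuations cannot explain, by a fixed margin, can be traced to an anomalous bus with polylogarithmically many further readings. This holds for every topology and any number of simultaneous anomalies, and it takes polynomial time. In this regime, the cost of localization beyond detection is polylogarithmic per anomaly. The best exponent, and the extension to the nonlinear power flow equations, remain open.

\appendix

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

The hypotheses imply that $P$ has spectral radius less than one, so $w=\sum_{i\ge0}P^i\sigma\ge\sigma\ge1$. We take $c_0$ large enough for the comparisons between powers of $\Lambda$ below, and so that
\begin{equation}\label{eq:params}
J+1\le\frac{\eps\Lambda}{100}\ ,\qquad 1+\log(3N\Lambda^2)\le\Lambda\ ,\qquad R^2\log(3N)\,e^{-\Lambda}\le\gamma\ .
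\end{equation}
A light atom has $\log(1/q_\alpha)\ge1$. The definitions therefore give
\begin{equation}\label{eq:basic}
\Phi_C\ge\sigma(v_C)\ge1\ ,\qquad \mu_C(m_C)\le\Phi_C\ ,\qquad \Psi_C\ge1\ ,\qquad b\le m_C^+\le\Lambda\Psi_C\ .
\end{equation}
Also $\mu_{C'}(g^+)=\mu_C(g)$ and $\mu_{C_y}(g)=g^+(y)$. Weights never decrease from parent to child, so heavy atoms stay heavy and $m_{C_y}\le m_C$.

\subsection{Cost and Random Events}

Call the part of a run with a fixed value of $\rho$ a \emph{phase}. There are at most $\log_2(6R)\le\Lambda$ phases, each with at most $J$ passes through the loop. Since oversized cells are rejected, each design set has $O(d^2)$ buses and each audit makes at most $2d$ tests. Line 9 makes at most $\Delta+1$ readings per phase, and all other readings number $\Lambda^{O(1)}$ in total. This proves~\eqref{eq:cost}. A cell has at most $N(J+1)$ atoms, and the powers of $P$ are obtained by repeated squaring. The first sum in $\Phi_C$ equals $w(v_C)-\mu_C(w)$. Hence the running time is polynomial. Any output has been checked to be violated, so it remains to bound the probability of failure.

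Fix $u$. Call an event \emph{negligible} if its conditional probability, given the run before the relevant random draws, is at most $2e^{-\Lambda}$. The proof excludes at most $N\Lambda^{O(1)}$ negligible events, whose total probability is at most $\beta$ when $c_0$ is large. Lemmas~\ref{lem:budget}--\ref{lem:sub} concern the cells used in the run, and hold when none of these events occurs.

\begin{lemma}[Sampling]\label{lem:sample}
Let a bus $y$ and numbers $\xi_\alpha\in[-1,1]$ be fixed before a near child of $C$ is generated. Outside a negligible event,
\begin{equation}\label{eq:sample}
\Big|\sum_\alpha\xi_\alpha\big(\lambda'_\alpha(y)-\lambda^+_\alpha(y)\big)\Big|\le\Lambda^{-4}\sum_\alpha|\xi_\alpha|\lambda^+_\alpha(y)+\Lambda^{-25}b(y)\le2\Lambda^{-4}b(y)\ ,
\end{equation}
where the sums run over the light atoms of $C$.
\end{lemma}
\begin{proof}
Terms with $\pi_\alpha(y)\in\{0,1\}$ vanish. For the others, the variables $\lambda'_\alpha(y)$ are independent, take values in $\{0,b(y)/K\}$, and have means $\lambda^+_\alpha(y)$. With $X=\sum|\xi_\alpha|\lambda^+_\alpha(y)$, the variance of the sum is at most $Xb(y)/K$. By Bernstein's inequality, outside a negligible event the deviation is at most
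\[
\sqrt{\frac{2\Lambda Xb(y)}{K}}+\frac{\Lambda b(y)}{K}\le\Lambda^{-4}X+\Big(\frac{\Lambda^5}2+\Lambda\Big)\frac{b(y)}{K}\ .\qedhere
\]
\end{proof}

\subsection{Conservation of the Budget}

\begin{lemma}\label{lem:budget}
No cell is oversized. Moreover, every near child satisfies $m_{C'}\le3\Lambda\Psi_C$ and
\begin{equation}\label{eq:conserve}
\Phi_{C'}+\mu_{C'}(\Psi_C)\le(1+4\gamma)\,\Phi_C\ .
\end{equation}
\end{lemma}
\begin{proof}
\emph{Size.} Let $\omega_C=\sum_\alpha q_\alpha$, which is $1/3$ at the root. By~\eqref{eq:far}, $\omega_{C_y}\le\omega_C+\Lambda^{32}$. For $0<x\le1$ and uniform $U$, we have $\mathbb E\min\{1,x/U\}=x(1+\log(1/x))$. Taking $x=q_\alpha/\Lambda^2$ and using~\eqref{eq:params} gives $\mathbb Eq'_\alpha\le(1+\gamma)q_\alpha$. Hence $\mathbb E\omega_{C'}\le(1+\gamma)\omega_C+1/3$. The weights are independent and lie in $[0,1]$, so Bernstein's inequality gives $\omega_{C'}\le(1+\gamma)\mathbb E\omega_{C'}+\Lambda^2$ outside a negligible event.

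Every child thus has total weight at most $(1+\gamma)^2\omega_C+\Lambda^{32}$. By induction, every cell has total weight at most $(1+\gamma)^{2J}(J+1)\Lambda^{32}\le d/e$, and therefore at most $d$ heavy atoms.

Since $\sum_\alpha\pi_\alpha(y)\le K$, outside a negligible event at most $2K$ light atoms of $C$ have $\lambda'_\alpha(y)\neq0$. So at most $d+2K+1\le2d$ atoms of $C'$ are nonzero at $y$. A far child has the same functions as its parent, and the root has one atom at each bus.

\emph{Envelope.} Lemma~\ref{lem:sample} with $\xi\equiv1$, together with~\eqref{eq:basic}, gives $m_{C'}\le1+2b+\gamma^2\Psi_C\le3\Lambda\Psi_C$.

\emph{Budget.} Let $\alpha$ be light in $C$, with $\lambda'_\alpha(y)>0$. Then $U_\alpha\le Kp_\alpha(y)$, so
\[
\max\Big\{1,\frac1{\Lambda^2U_\alpha}\Big\}\ge\frac1{\min\{1,\Lambda^2Kp_\alpha(y)\}}\ge\frac1{q_\alpha(y)}\ .
\]
Since $q_\alpha\le q_\alpha(y)$, it follows that
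\begin{equation}\label{eq:chain}
q'_\alpha\; q_\alpha(y)\ge q_\alpha\ .
\end{equation}
In words, the two children share the code length $\log(1/q_\alpha)$ and do not duplicate it. Apply Lemma~\ref{lem:sample} with $\xi_\alpha=\gamma\log(q_\alpha(y)/q_\alpha)\in[0,1]$. With sums over the light atoms of $C$, for every $y$ we get
\[
\sum_\alpha\lambda'_\alpha(y)\log\frac1{q'_\alpha}
\le\sum_\alpha\lambda'_\alpha(y)\log\frac{q_\alpha(y)}{q_\alpha}
\le\sum_\alpha\lambda^+_\alpha(y)\log\frac{q_\alpha(y)}{q_\alpha}+\gamma b(y)\ .
\]
Add $\sum_\alpha\lambda^+_\alpha(y)\log(1/q_\alpha(y))+\gamma m_C^+(y)$ to both sides and apply $\mu_{C'}$. The terms of~\eqref{eq:budget} that involve $\sigma$ split exactly between the two halves of the walk. Atoms that have become heavy contribute nonnegative terms on the left, which we may drop. If $\Phi^\circ$ denotes $\Phi_{C'}$ without its new atoms, we obtain
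\[
\Phi^\circ+\mu_{C'}(\Psi_C)\le\Phi_C+2\gamma\mu_C(m_C)\le(1+2\gamma)\Phi_C\ .
\]
The new atoms add $\gamma^2\log(3N)\,\mu_{C'}(\Psi_C)\le2\gamma\Phi_C$. This proves~\eqref{eq:conserve}.
\end{proof}

\subsection{Representation of the Readings}

Fix a level $\rho\in\{2,4,8,\dots\}$ with $\rho\le6R$. The following notions refer to this level.
\begin{itemize}
\item A pair $(C,y)$ is \emph{loud} if $S_\rho(C,y)>\rho$. An atom is loud if it has a loud label.
\item A bus $z$ is \emph{tainted} in $C$ if some loud atom of $C$ is nonzero at $z$.
\item A cell $C$ is \emph{sound} if no bus of $Z_{\tilde C}$ is tainted in $\tilde C$, for $\tilde C=C$ and for every ancestor $\tilde C$ of $C$.
\end{itemize}
Put $Q_j=6\Lambda^{22}(1+\gamma)^j$, so that $Q_j\le\Lambda^{23}$ for $j\le J$.

\begin{lemma}\label{lem:rep}
Each sound cell $C$ of depth $j$ has a function $F_C=\sum_\alpha c_\alpha\lambda_\alpha$, with $|c_\alpha|\le3\Lambda^2\rho$, such that
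\begin{equation}\label{eq:rep}
\min\big\{|u-F_C|,\ 2W\rho\, m_C\big\}\le Q_j\,\rho\sum_{\alpha\ \rm loud}\lambda_\alpha
\end{equation}
and, for $\rho'\in\{\rho/2,\rho\}$,
\begin{equation}\label{eq:clip}
|f_C^{\rho'}-F_C|\le\min\big\{|u-F_C|,\ 2W\rho\, m_C\big\}\ .
\end{equation}
In particular, $f^{\rho'}_C=F_C=u$ at every bus that is not tainted in $C$. Sound children satisfy $F_{C_y}=F_C$ and $|F_{C'}-F_C^+|\le4\rho\Psi_C$.
\end{lemma}
\begin{proof}
We first show that~\eqref{eq:rep} implies~\eqref{eq:clip}. Since $m_C>0$, inequality~\eqref{eq:rep} gives $u=F_C$ at untainted buses, and hence on $Z_C$. Thus $h_C=\J_CF_C$. The map $\J_C$ reproduces the heavy part of $F_C$, and the light part is bounded by $3\Lambda^2\rho\, m_C$. By~\eqref{eq:design},
\[
|F_C-h_C|\le(1+\sqrt{2d})\,3\Lambda^2\rho\, m_C\le\tfrac12W\rho\, m_C\ .
\]
So $F_C$ lies in the clipping interval for both values of $\rho'$. These intervals have length at most $2W\rho\, m_C$, and~\eqref{eq:clip} follows.

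We now construct $F_C$ by induction on the depth. Its coefficients, and the set of loud atoms of $C$, will be determined by $u$, $\rho$, and the data of $C$ and its ancestors. At the root, take $c_z=u(z)/R$, so that $F_C=u$. For a far child, keep the coefficients. Then~\eqref{eq:rep} persists, because $m_{C_y}\le m_C$ and the loud atoms are unchanged.

Consider a near child $C'$ of a sound cell $C$, and let $G=\sum_\alpha c_\alpha\lambda'_\alpha$, summed over the inherited atoms. The coefficients and the loud atoms of $C$ are determined before the variables $U_\alpha$ are drawn. We may therefore apply Lemma~\ref{lem:sample}, for every $y$ and every level at which $C$ is sound, with $\xi_\alpha=c_\alpha/(3\Lambda^2\rho)$ and with $\xi_\alpha=\one\{\alpha\text{ loud}\}$. Heavy atoms have $\lambda'_\alpha=\lambda^+_\alpha$. With sums over the loud atoms of $C$, we obtain
\begin{align}
|G-F_C^+|&\le6\Lambda^{-2}\rho\, b\le\rho\Psi_C\ ,\label{eq:G}\\
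\sum_{\alpha\ \rm loud}\lambda^+_\alpha&\le(1+\gamma)\sum_{\alpha\ \rm loud}\lambda'_\alpha+2\Lambda^{-25}b\ .\label{eq:loud}
\end{align}
Apply the nonnegative matrix $P^{t_C/2}$ to~\eqref{eq:clip} and~\eqref{eq:rep}. By~\eqref{eq:loud} and the bound $2Q_j\Lambda^{-25}b\le\Psi_C$,
\begin{equation}\label{eq:prop}
|(f_C^\rho)^+-F_C^+|\le Q_{j+1}\,\rho\sum_{\alpha\ \rm loud}\lambda'_\alpha+\rho\Psi_C\ .
\end{equation}
It remains to choose the coefficient $c_y$ of the new atom at each bus $y$. There are two cases.
\begin{enumerate}
\item The pair $(C,y)$ is not loud. Then $|u(y)-(f_C^\rho)^+(y)|\le\rho\Psi_C(y)$. With~\eqref{eq:G} and~\eqref{eq:prop}, this gives
\[
|u(y)-G(y)|\le3\rho\Psi_C(y)+Q_{j+1}\,\rho\sum_{\alpha\ \rm loud}\lambda'_\alpha(y)\ .
\]
Choose $c_y$ so that $c_y\gamma^2\Psi_C(y)$ equals $u(y)-G(y)$ clipped to $[-3\rho\Psi_C(y),3\rho\Psi_C(y)]$. Then $|c_y|\le3\Lambda^2\rho$, and~\eqref{eq:rep} holds for $C'$ at $y$.
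\item The pair $(C,y)$ is loud. Take $c_y=0$. The new atom at $y$ is loud, so by Lemma~\ref{lem:budget} the right side of~\eqref{eq:rep} for $C'$ at $y$ is at least
\[
Q_{j+1}\rho\gamma^2\Psi_C(y)\ge6W\Lambda\rho\,\Psi_C(y)\ge2W\rho\, m_{C'}(y)\ .
\]
Hence~\eqref{eq:rep} holds at $y$.
\end{enumerate}
In both cases $|F_{C'}(y)-G(y)|\le3\rho\Psi_C(y)$. Together with~\eqref{eq:G}, this gives the last assertion.
\end{proof}

\subsection{Correctness of the Search}

At the current level $\rho$, define the \emph{ratio} of a cell by
\[
\chi(C)=\frac{|u(v_C)-\mu_C(f_C^\rho)|}{\Phi_C}\ .
\]
A fixed set carrying more than a fraction $\Lambda^{-22}$ of a measure is missed by $\Lambda^{23}$ independent samples with probability at most $e^{-\Lambda}$. We exclude one such negligible event for each call of \textsc{Screen}, for the set specified below.

\begin{lemma}\label{lem:sub}
\begin{enumerate}
\item[(a)] Every test satisfies $|\hat S(C,y)-S_\rho(C,y)|\le\gamma\rho$. Hence an interrupting pair has score at least $(1-2\gamma)\rho$, an audit of a tainted bus interrupts, and a cell certified without an interrupt is sound.
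\item[(b)] If \textsc{Enter}$(C,y)$ finishes without an interrupt, then $C_y$ is sound and $\chi(C_y)\ge S_{\rho'}(C,y)-\gamma\rho$ for $\rho'\in\{\rho/2,\rho\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The sampled values lie in $[-W\rho,W\rho]$, and the estimate of $(f_C^\rho)^+(y)$ is unbiased. By Hoeffding's inequality, the sample mean is within $\gamma^2\rho$ of its expectation outside a negligible event. Since $m_C^+\le\Lambda\Psi_C$, the error in the score is at most $\gamma\rho$. In particular, testing a loud pair interrupts, and the other claims follow.

(b) Both $C$ and $C_y$ are sound by (a), and they have the same tainted buses. No sampled bus was tainted. So the tainted buses carry at most a fraction $\Lambda^{-22}$ of the screened measure, whose total mass is $m_C^+(y)$. By Lemma~\ref{lem:rep}, the functions $f_C^{\rho'}$ and $f^\rho_{C_y}$ agree at untainted buses, and both are within $2W\rho\, m_C$ of $F_C$ everywhere. Therefore
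\[
\big|(f_C^{\rho'})^+(y)-\mu_{C_y}(f^\rho_{C_y})\big|\le4W\rho\,\Lambda^{-22}m_C^+(y)\le\gamma\rho\,\Psi_C(y)\ .
\]
Thus $\chi(C_y)\Phi_{C_y}\ge(S_{\rho'}(C,y)-\gamma\rho)\Psi_C(y)$. The claim follows from $\Psi_C(y)\ge\Phi_{C_y}$ and $\chi\ge0$.
\end{proof}

Within a phase, $r$ decreases by at most $8\gamma\rho J\le0.08\,\eps\rho$. It starts at $1+\eps/2$ when $\rho=2$, and at $2\rho/5$ when $\rho\ge4$. Hence $1<r\le\rho$ throughout lines 2--10. We show that whenever line 2 is reached,
\begin{equation}\label{eq:inv}
C\text{ is sound}\qquad\text{and}\qquad\chi(C)\ge r\ .
\end{equation}

\emph{Start of the first phase.} We have $Pw=w-\sigma\le(1-1/R)w$. Since $1\le w\le R$, the row sums of $P^T$ are at most $Re^{-\Lambda}$. The root has no loud atoms, so it is sound and $f_C^\rho=u$. By~\eqref{eq:params}, $|\mu_C(u)|\le\gamma$ and $\Phi_C\le w(v_0)+\gamma$. The alarm and the bound $w(v_0)\ge1$ give
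\[
\chi(C)\ge\frac{(1+\eps)w(v_0)-\gamma}{w(v_0)+\gamma}\ge\frac{1+\eps-\gamma}{1+\gamma}\ge1+\frac\eps2\ .
\]

\emph{Start of a later phase.} The interrupting pair was tested at level $\rho/2$, so $S_{\rho/2}(\tilde C,y)\ge(1-2\gamma)\rho/2$. If line 11 finishes, Lemma~\ref{lem:sub}(b) shows that $\tilde C_y$ is sound and $\chi(\tilde C_y)\ge\rho/2-2\gamma\rho\ge2\rho/5$.

\emph{A move to a far child.} Here $S_\rho(C,y)\ge r-7\gamma\rho$. By Lemma~\ref{lem:sub}(b), $C_y$ is sound and $\chi(C_y)\ge r-8\gamma\rho$.

\emph{A move to the near child.} The cell $C'$ is sound by line 3. Let $Y$ be the set of buses $y$ that are tainted in $C'$ or satisfy $S_\rho(C,y)\ge r-5\gamma\rho$. A sample from $Y$ would have caused an interrupt or a move to a far child. So $Y$ carries at most a fraction $\Lambda^{-22}$ of the measure in line 4, whose total mass is $\mu_{C'}(\Psi_C)$.

Outside $Y$ we have $f^\rho_{C'}=u$, and hence $|f^\rho_{C'}-(f_C^\rho)^+|\le(r-5\gamma\rho)\Psi_C$. At every bus, Lemmas~\ref{lem:budget} and~\ref{lem:rep} give
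\[
|f^\rho_{C'}-(f_C^\rho)^+|\le2W\rho\, m_{C'}+4\rho\Psi_C+2W\rho\, m_C^+\le9\Lambda^{20}\rho\,\Psi_C\ .
\]
Applying $\mu_{C'}$ and using $9\Lambda^{-2}\le\gamma$, we find
\[
|\mu_{C'}(f^\rho_{C'})-\mu_C(f_C^\rho)|\le(r-4\gamma\rho)\,\mu_{C'}(\Psi_C)\ .
\]
On the other hand, $r\le\rho$ implies $r\ge(r-4\gamma\rho)(1+4\gamma)$. By~\eqref{eq:inv} and~\eqref{eq:conserve},
\[
|u(v_C)-\mu_C(f_C^\rho)|\ge r\Phi_C\ge(r-4\gamma\rho)\big(\Phi_{C'}+\mu_{C'}(\Psi_C)\big)\ .
\]
Subtracting gives $\chi(C')\ge r-4\gamma\rho$. This completes the proof of~\eqref{eq:inv}.

\emph{End of a phase.} If line 9 is reached, then $t_C=1$, and~\eqref{eq:inv} and~\eqref{eq:basic} give
\[
|u(v_C)-(Pf_C^\rho)(v_C)|\ge r\Phi_C>\sigma(v_C)\ .
\]
If $v_C$ is not violated, some neighbor $z$ must have $f_C^\rho(z)\ne u(z)$. Such a bus is tainted by Lemma~\ref{lem:rep}, so line 10 interrupts. Every phase therefore ends with a violated bus or an interrupt.

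\emph{Termination.} Suppose that $\rho\ge3R$. By~\eqref{eq:design} and $m_C\ge1$, every cell satisfies $|u-h_C|\le(1+\sqrt{2d})R\,m_C\le W\rho\, m_C$. Hence $f_C^\rho=u$, and every score is at most $2R<(1-2\gamma)\rho$. By Lemma~\ref{lem:sub}(a), no interrupt can occur. The first such level is less than $6R$, so the algorithm returns a violated bus in that phase at the latest. \qed

\section{Proof of Theorem \ref{thm:all}}
\label{app:all}

By~\eqref{eq:res}, the vector $(I-P)u_{\hat\A}$ is zero on $\hat\A$ and equals $s$ elsewhere. Since $|s|\le2\|u\|_\infty\le2R\sigma$, we have $|u_{\hat\A}|\le2Rw$. So $2R^2$ bounds the dynamic range of every residual, and Theorem~\ref{thm:main} applies to each call, at a cost $\tau$ of order~\eqref{eq:cost}.

A bus that is violated for the residual lies outside $\hat\A$ and is violated for $u$, so it belongs to $\A\setminus\hat\A$. A call is made only when such a bus exists, and a successful call adds one to $\hat\A$. Hence there are at most $k\le N$ calls, and all of them succeed with probability at least $1-\beta/2$. This gives the bounds on the readings and the running time, and shows that $\hat\A\subseteq\A$.

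By~\eqref{eq:model},
\[
u_{\hat\A}(v)=\sum_{i\in\A\setminus\hat\A}H^{-1}(v,i)\,a(i)+\sum_{i\notin\hat\A}H^{-1}(v,i)\,n(i)\ .
\]
The second sum has magnitude at most $w(v)$. So $\A\setminus\hat\A$ is masked at every bus where the residual raises no alarm. This proves (a).

For (b), line 2 is evaluated at most $k+1\le2N$ times. If the residual raises an alarm at more than $\delta N$ buses, a fresh sample misses all of them with probability at most $e^{-\delta M}\le\beta/(4N)$. A union bound completes the proof. \qed

\section{Proof of Theorem \ref{thm:lower}}
\label{app:lower}

Both examples have unit reactances, $\bar n\equiv1$ and $n=0$. We choose the instance at random, so it suffices to consider deterministic rules.

(a) Take the path $0,1,\dots,N$ with reference bus $0$. Then $w\le N^2$ and $\sigma\ge1/2$. Choose $i$ uniformly from $\{2,\dots,N\}$ and let $u(v)=2N^2\,\one\{v\ge i\}$. Then $Hu=2N^2(\one_i-\one_{i-1})$, which is an anomaly of line $(i-1,i)$. Bus $N$ raises an alarm, and only $i-1$ and $i$ are violated. A batch of $\ell$ readings has at most $\ell+1$ possible outcomes, so the rule has at most $(\ell+1)^t$ possible outputs. Each output is correct for at most two values of $i$. The success probability is therefore at most $2(\ell+1)^t/(N-1)$.

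(b) Join $v_0$ to the reference bus by $\Delta$ disjoint paths of length two. Then $w\le2$ and $\sigma\ge1/\Delta$. Choose a middle bus $v$ uniformly. Let $u(v_0)=4$, let $u(v)=2(\Delta+1)$, and let $u=2$ at the other middle buses. Bus $v_0$ raises an alarm, and $v$ is the only violated bus. A reading reveals only whether the bus read is $v$, so a rule with $L$ readings succeeds with probability at most $(L+1)/\Delta$. \qed

\end{document}
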